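\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{Exactly fair data-driven hiring at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employer uses $n$ past records to hire one of $K$ applicants, and wants the choice to be independent of the applicants' protected attributes. For two groups, Zhu and Ryzhov found the best such policy when the population is known. Their estimate of it is only approximately fair, and disagrees with it with probability $O(n^{-1/2})$. We construct a policy that is exactly fair for every sample size, every population and any number of groups. For a given score, no policy with this guarantee has a higher value under any population. Our policy retains their convergence rates under fewer assumptions. For a bounded number of groups and well-conditioned features, we find the minimax dependence on the pool size, the dimension and the group frequencies. When the number of groups grows, we determine when the ideal policy can be learned.
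\end{abstract}

\section{Introduction}

A firm has one vacancy and $K$ applications for it. Each application lists qualifications $X\in\mathbb{R}^p$ and a protected attribute $Z$. Performance on the job follows the model
\begin{equation}\label{eq:reg}
Y=\beta^\top X+\varepsilon,
\end{equation}
where the noise $\varepsilon$ has mean zero and is independent of $(X,Z)$. The firm wants a strong hire, but also wants every applicant to have probability $1/K$ of being chosen, whatever the protected attributes in the pool may be. Since $X$ and $Z$ can be dependent, hiring the highest predicted performance does not achieve this.

\citet{ZR22} solved this problem for binary $Z$ and a known population. Their \emph{ideal fair policy} $\pi^*$ compares the best applicants of the two groups using a suitable threshold. A real firm has only $n$ historical records. For this case, their Theorem 4.2 gives a plug-in policy that disagrees with $\pi^*$ with probability at most $Cn^{-1/2}$, where $C$ depends on the problem in an unspecified way. That policy is not fair, and they argue that no useful policy can be fair in finite sample.

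We show that the firm can have exact fairness together with the optimal rate. Our results allow any number of groups $0,1,\dots,G$, with frequencies $\rho_0,\dots,\rho_G$, of which $\rho_0$ is the largest. They come in three parts:

\begin{enumerate}
\item We construct a \emph{permutation policy} that is exactly fair for every population and sample size. For any fixed score, it has the highest expected score among all policies with this guarantee, under every population at once (Theorem \ref{thm:fair}).

\item With an estimated score, this policy $\hat\pi$ remains exactly fair and satisfies
\[
P(\hat\pi\neq\pi^*)\le \min\{4G\Delta,16\sqrt{\Delta}\}+7KL\sigma\sqrt{d/n}+pe^{-n/(16d)}
\]
(Theorem \ref{thm:upper}). Here $L$ bounds the density of $\beta^\top X$, $\sigma$ is the noise level, $d$ bounds the leverage of $X$ and is of order $p$ for well-conditioned features, and
\begin{equation}\label{eq:Delta}
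\Delta=\sum_{z=1}^G\min\left\{\rho_z,\sqrt{K\rho_z/n}\right\}.
\end{equation}
We need neither the lower bound on group frequencies nor the lower bound on a density that Zhu and Ryzhov assume.

\item Every policy, fair or not, has worst-case error at least an absolute constant times $\Delta+\min\{1,KL\sigma\sqrt{p/n}\}$ (Theorem \ref{thm:lower}). For bounded $G$ and $d\asymp p$, this matches the upper bound in all parameters, apart from the exponentially small term.
\end{enumerate}

The idea behind the policy is to merge the new applicants with past ones, and to solve the hiring problem for this finite population under sampling without replacement. Exchangeability makes the solution fair. A converse shows that every distribution-free fair policy is feasible for the same finite problem, which makes the solution optimal.

There is no conflict with the impossibility theorem of Zhu and Ryzhov as it is formally stated. They \emph{define} finite-sample fairness as independence between the decision and the protected attributes of the pool, and we meet this definition. Their theorem assumes more, namely that independence holds for each fixed history. Section \ref{sec:achievable} identifies the best policy under either requirement.

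\section{Related work}

The closest work is \citet{ZR22}, whose model and error criterion we keep; theorem numbers refer to the arXiv version. Three other lines of research bear on our results.

\textit{1) Parity guarantees in finite sample.} \citet{CS22} use randomized conformal ranks to obtain exact demographic parity in regression. \citet{Gr22} combine sample splitting with empirical ranks to select from a pool with exact parity, averaged over the history. The use of exchangeability and sample splitting for this purpose is therefore not new. However, Grazzi et al.\ target the applicant with the highest percentile within his or her group, and this rule is in general not $\pi^*$ \citep[Prop.~3.2]{ZR22}. \citet{HZ24} and \citet{Ze24} give minimax results for fair classification with a tolerance, where applicants do not compete.

\textit{2) Optimal decisions for a known population.} The ideal policy solves a semi-discrete transport problem, and its description by additive bonuses is standard duality \citep{AHA98}. \citet{BG22} use analogous multipliers in fair division. \citet{AMN25} meet parity constraints exactly in sequential hiring by randomizing over dual-adjusted rules, as we also do. We claim no novelty for Proposition \ref{prop:ideal}, which records this structure.

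\textit{3) Permutation tests and transport stability.} Our finite-sample optimality proof adapts the completeness argument for permutation tests \citep{LS49}. Exact marginals also arise in averaged minibatch transport plans, whose error \citet{Je26} determines asymptotically for a fixed smooth log-concave source. \citet{BK22} prove that transport cells are stable in measure, with a constant linear in the number of cells. The first bound in Lemma \ref{lem:stab} is a form of their result. The second bound uses independence between groups to remove the dependence on their number, and is new to our knowledge.

\section{Fair decisions with many groups}

Let $G\ge1$, $K\ge 2$ and $\rho_z=P(Z=z)>0$. The pool $(\bm X,\bm Z)=(X^k,Z^k)_{k\le K}$ consists of independent copies of $(X,Z)$. The history $\bm H_n$ consists of $n$ independent copies of $(X,Z,Y)$, independent of the pool. A policy $\pi$ is a possibly randomized map from $(\bm H_n,\bm X,\bm Z)$ to $\{1,\dots,K\}$. It is \emph{fair} if
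\begin{equation}\label{eq:fair}
P(\pi=k\mid\bm Z)=1/K,\qquad k=1,\dots,K.
\end{equation}
Write $K_z$ for the number of applicants in group $z$, and $w_z=K_z/K$. A fair policy hires from group $z$ with conditional probability $w_z$. Whenever $\bm Z$ is given, vectors, sums and maxima over groups involve only those with $K_z>0$.

\subsection{The ideal fair policy}

Let $s:\mathbb{R}^p\to\mathbb{R}$ be a measurable \emph{score}. For a vector $\lambda$ of group bonuses, put
\[
R_z=\max_{k:Z^k=z}s(X^k),\qquad
\Phi(\lambda)=\E\left[\max_z(R_z+\lambda_z)\,\middle|\,\bm Z\right]-w^\top\lambda .
\]
Adding a constant to all bonuses leaves $\Phi$ unchanged. Let $\Lambda$ be the set of its minimizers that satisfy $w^\top\lambda=0$.

\begin{prop}\label{prop:ideal}
Suppose that $s(X)$ is bounded and has no atoms. Then $\Lambda$ is nonempty and compact. The rule $\arg\max_k\{s(X^k)+\lambda_{Z^k}\}$ is fair if and only if $\lambda$ minimizes $\Phi$. In that case it is the almost surely unique maximizer $\pi^s$ of $\E[s(X^\pi)\mid\bm Z]$ among fair policies.
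\end{prop}

\noindent\textbf{Proof:} The function $\Phi$ is convex. On $\{w^\top\lambda=0\}$ it is at least $\max_z\lambda_z$ minus a constant, so it is coercive there. Ties have probability zero, so $\Phi$ is differentiable, and its $z$th partial derivative is the probability that group $z$ wins, minus $w_z$. Applicants in the same group are exchangeable, so the gradient vanishes exactly when the rule is fair. Finally, every fair $\pi$ satisfies
\begin{equation}\label{eq:dual}
\E[s(X^\pi)\mid\bm Z]=\E[s(X^\pi)+\lambda_{Z^\pi}\mid\bm Z]-w^\top\lambda\le\Phi(\lambda),
\end{equation}
with equality if and only if $\pi$ agrees with the rule almost surely.\qed

\medskip
The ideal fair policy $\pi^*$ is $\pi^s$ for $s(x)=\beta^\top x$. When $G=1$, it is the policy of Zhu and Ryzhov.

\subsection{Why accurate hiring rates give accurate decisions}

Bonuses need not be identifiable, so we will compare bonus rules through their hiring rates. Let the $R_z$ now be any independent real random variables, indexed by at most $G+1$ groups. Call $\lambda$ \emph{tie-free} if the values $R_z+\lambda_z$ are almost surely distinct. A \emph{bonus lottery centered at $\mu$} draws one of finitely many tie-free vectors $\mu^i$, independently of $(R_z)$, and returns $J=\arg\max_z(R_z+\mu^i_z)$. We require that $J$ almost surely also maximizes $R_z+\mu_z$, so the lottery serves only to break ties.

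\begin{lem}\label{lem:stab}
Let $I=\arg\max_z(R_z+\lambda_z)$ with $\lambda$ tie-free, and let $J$ come from a bonus lottery. If $\tau$ is the total variation distance between the laws of $I$ and $J$, then
\[
P(I\neq J)\le\Psi(\tau):=\min\{G\tau,\,8\sqrt\tau\}.
\]
\end{lem}

\noindent\textbf{Proof:} Order the groups so that $\mu_z-\lambda_z$ is nondecreasing, where $\mu$ is the center of the lottery. If $I=y\ne z=J$, then $R_y+\lambda_y>R_z+\lambda_z$ and $R_z+\mu_z\ge R_y+\mu_y$, which forces $y<z$. Hence $I\le J$, and for every $j$,
\begin{equation}\label{eq:cut}
P(I\le j<J)=P(I\le j)-P(J\le j)\le\tau .
\end{equation}
Summing over the at most $G$ cuts between consecutive groups gives the first bound.

For the second bound, we claim that there are numbers $a_y,b_z\ge0$ such that
\begin{equation}\label{eq:product}
P(I=y,J=z)\le a_yb_z\quad(y\ne z),\qquad \sum_ya_y\le4,\qquad\sum_zb_z\le4 .
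\end{equation}
Our $a$ will depend only on $\lambda$. It therefore suffices to treat one vector $\mu^i$ and then average $b$ over the lottery.

Let $A_l$ and $B_l$ be the cdfs of $U_l=R_l+\lambda_l$ and $V_l=R_l+\mu_l^i$. Given $R_y$ and $R_z$, the event in \eqref{eq:product} has probability at most
\begin{equation}\label{eq:geo}
\prod_{l\ne y,z}\min\{A_l(U_y),B_l(V_z)\}\le\prod_{l\ne y,z}\sqrt{A_l(U_y)}\ \prod_{l\ne y,z}\sqrt{B_l(V_z)} .
\end{equation}
Take independent variables $U_l'$ with cdfs $\sqrt{A_l}$. They have the same atoms as the $U_l$, so they are also almost surely distinct. Let $\psi_y(t)$ be the probability that at most one $U'_l$ with $l\ne y$ exceeds $t$. For every $z$, the first product on the right of \eqref{eq:geo} is at most $\psi_y(U_y)$. Since $U_y$ is distributed as the larger of two independent copies of $U_y'$,
\[
a_y:=\E\psi_y(U_y)\le2\E\psi_y(U'_y)=2P(U'_y\text{ is one of the two largest }U_l').
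\]
Thus $\sum_ya_y\le4$. Define $b_z$ in the same way from the $V_l$. As $U_y$ and $V_z$ are independent, taking expectations in \eqref{eq:geo} proves \eqref{eq:product}.

We may assume $\tau>0$. Divide the ordered groups into consecutive blocks, closing a block as soon as its $a$-values add up to at least $\sqrt\tau$. There are at most $4/\sqrt\tau$ cuts between blocks. By \eqref{eq:cut}, $I$ and $J$ lie in different blocks with probability at most $4\sqrt\tau$. The groups preceding any $z$ in its own block have total $a$-value below $\sqrt\tau$. By \eqref{eq:product}, $I$ and $J$ are distinct members of one block with probability at most $\sqrt\tau\sum_zb_z\le4\sqrt\tau$.\qed

\medskip
Both bounds are attained up to constants. Let $a=1/(4G)$, and let $R_z$ equal $z+1$, $z-a/2$ and $-z-1$ with probabilities $a$, $a$ and $1-2a$. For $\lambda=0$ and $\mu_z=az$, the only disagreements are $(I,J)=(z-1,z)$, with probability $a^2(1-2a)^{G-z}$ for $1\le z\le G$. Then $\tau=a^2$ and $P(I\ne J)\ge G\tau/2=\sqrt\tau/8$.

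\section{Finite-sample policy and guarantees}

The population is now unknown. Section \ref{sec:achievable} constructs the policy for a fixed score. Section \ref{sec:empirical} adds the estimation of $\beta$ and states the upper bound, and Section \ref{sec:lower} gives the lower bound.

\subsection{Fairness is achievable in finite sample}\label{sec:achievable}

Fix a score $s$ and $m\ge0$ historical records, which we call \emph{calibration records}. Merge their $(X,Z)$ values with those of the pool. Let $\cS$ be the $\sigma$-field generated by $\bm Z$ and the unordered list of these $m+K$ pairs. Write $n_z$ for the number of calibration records in group $z$, and $N_z=n_z+K_z$.

Given $\cS$, the applicants in group $z$ are a uniform sample without replacement from the $N_z$ merged records of that group, independently across groups. The $R_z$ are therefore conditionally independent, with the \emph{known} cdfs
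\begin{equation}\label{eq:Fhat}
\hat F_z(t)=\binom{N_z(t)}{K_z}\Big/\binom{N_z}{K_z},
\end{equation}
where $N_z(t)$ counts the merged records in group $z$ with score at most $t$. Let $\hat\lambda$ minimize
\[
\hat\Phi(\lambda)=\E\left[\max_z(R_z+\lambda_z)\,\middle|\,\cS\right]-w^\top\lambda,
\]
normalized by $w^\top\hat\lambda=0$. A minimizer exists by coercivity, as before.

To break ties, consider the hyperplanes $r+\lambda_y=r'+\lambda_z$, where $r,r'$ are scores of merged records from different groups $y,z$. Their complement consists of finitely many open cells. On each cell, $\lambda$ is tie-free and the winning group does not depend on $\lambda$. Moreover, $\hat\Phi$ is affine there, with gradient equal to the vector of winning probabilities minus $w$. The subdifferential of $\hat\Phi$ at $\hat\lambda$ contains zero, and is the convex hull of the gradients on the cells whose closures contain $\hat\lambda$. Choosing one vector from each such cell, with suitable probabilities, gives a bonus lottery centered at $\hat\lambda$ whose output $J$ satisfies
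\begin{equation}\label{eq:balance}
P(J=z\mid\cS)=w_z\quad\text{for all }z.
\end{equation}
The vectors and their probabilities are chosen by a fixed measurable rule that uses only $\cS$.

The \emph{permutation policy} $\hat\pi^s$ applies this lottery to the actual pool and hires the highest-scoring applicant of group $J$. Ties within that group are broken uniformly at random. For two groups, the Appendix gives an explicit formula.

\begin{thm}\label{thm:fair}
Let $s$ be any score, $m\ge0$, and $P$ any law of $(X,Z)$.
\begin{itemize}
\item[i)] The policy $\hat\pi^s$ is fair under $P$.
\item[ii)] Suppose $\E_P|s(X)|<\infty$. Let $\pi$ be any policy that uses the pool and the calibration records, and is fair under every law $Q$ of $(X,Z)$ with $\frac12\le dQ/dP\le2$. Then
\[
\E_P\,s(X^\pi)\le \E_P\,s(X^{\hat\pi^s}).
\]
\end{itemize}
\end{thm}

The proof is in the Appendix. The competitor in (ii) may know $P$ to within a factor of two, whereas $\hat\pi^s$ knows nothing about it. In particular, for known $\beta$, a single policy is optimal under every population among the policies that are fair under every population. This is a finite-sample counterpart of Theorem 3.1 of Zhu and Ryzhov.

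The case $m=0$ explains their impossibility result. There, $\hat\pi^s$ draws group $z$ with probability $w_z$ and hires its best applicant. A policy that is fair for every population \emph{and every fixed history} is, for each history, a competitor with $m=0$. It cannot outperform this draw with $s(x)=\beta^\top x$. Under \eqref{eq:fair}, which averages over the history, the data can also be used to compare groups.

\subsection{Empirical policy and error bound}\label{sec:empirical}

Let $\hat\beta$ be the minimum-norm least squares estimator from the first $\lceil n/2\rceil$ records, which we call \emph{training records}. Put $\hat s(x)=\hat\beta^\top x$; if $\hat\beta=0$, let $\hat s(x)$ be the first coordinate of $x$. Our policy is $\hat\pi=\hat\pi^{\hat s}$, with the other $m=\lfloor n/2\rfloor$ records used for calibration. It has no tuning parameters.

\begin{assum}\label{a1}
There are $d,\sigma,L>0$ such that:
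\begin{itemize}
\item[i)] $\Sigma=\E XX^\top$ is invertible, and $X^\top\Sigma^{-1}X\le d$ almost surely.
\item[ii)] $\E e^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all real $t$.
\item[iii)] In each group, $X$ has a density and $\beta^\top X$ has a density bounded by $L$.
\end{itemize}
\end{assum}

Assumption 4.1 of Zhu and Ryzhov implies ours, with $d=\kappa_4^2/\kappa_2$ in their notation. For (iii), note that if $X$ is bounded and has a bounded density, then so does $\beta^\top X$ for $\beta\ne0$. We omit their conditions (i) and (vi), which bound the group frequencies and the density of $R_1-R_0$ near the threshold away from zero.

\begin{thm}\label{thm:upper}
The policy $\hat\pi$ is fair for every population and every $n$. Under Assumption \ref{a1}, with $\Delta$ as in \eqref{eq:Delta} and $\Gamma=KL\sigma\sqrt{d/n}$,
\begin{equation}\label{eq:uncond}
P(\hat\pi\ne\pi^*)\le\min\{4G\Delta,\,16\sqrt\Delta\}+7\Gamma+pe^{-n/(16d)} .
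\end{equation}
Moreover, for almost every pool there is $g(\bm X,\bm Z)>0$, not depending on $n$, such that
\begin{equation}\label{eq:cond}
P(\hat\pi\ne\pi^*\mid\bm X,\bm Z)\le2\exp\left(-n\,g(\bm X,\bm Z)\right).
\end{equation}
\end{thm}

For $G=1$ and a fixed population, this gives both rates in Theorem 4.2 of Zhu and Ryzhov, now for an exactly fair policy. The proof is in Section \ref{sec:proof}.

\subsection{Minimax lower bound}\label{sec:lower}

The lower bound of Zhu and Ryzhov treats $K=2$ and identically distributed groups, so it reflects only the cost of estimating $\beta$. The next result, proved in the Appendix, also captures the cost of learning the bonuses.

\begin{thm}\label{thm:lower}
Let $n\ge1$, $K\ge2$, $p\ge2$ and $d\ge9p$. Let $\mathcal P$ be the class of models \eqref{eq:reg} with group frequencies $\rho_0,\dots,\rho_G$ that satisfy Assumption \ref{a1} with constants $d,\sigma,L$. Every policy $\pi$, fair or not, satisfies
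\[
\sup_{P\in\mathcal P}P(\pi\ne\pi^*)\ge10^{-5}\left(\Delta+\min\{1,KL\sigma\sqrt{p/n}\}\right).
\]
\end{thm}

Suppose that $9p\le d=O(p)$. If $G$ is bounded, the two theorems determine the minimax error up to constant factors and the last term of \eqref{eq:uncond}. For two groups with minority frequency $\rho$, its order is
\[
\min\left\{\rho,\sqrt{K\rho/n}\right\}+\min\left\{1,KL\sigma\sqrt{p/n}\right\},
\]
whether or not exact fairness is required.

Now let all parameters, including $G$, vary with $n$, subject to $9p\le d=O(p)$ and $n/(p\log p)\to\infty$. The minimax error then tends to zero \emph{if and only if} $\Delta+\Gamma\to0$, and in that case so does the error of $\hat\pi$. For equally frequent groups, $\Delta\asymp\min\{1,\sqrt{GK/n}\}$, so learning the bonuses requires precisely $n/(GK)\to\infty$. The linear bound in Lemma \ref{lem:stab} alone would give the sufficient condition $n/(G^3K)\to\infty$.

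\section{Proof of the upper bound}\label{sec:proof}

Fairness follows from Theorem \ref{thm:fair}(i) after conditioning on the training records. Under the same conditioning, $\hat s(X)$ is bounded and has no atoms, so Proposition \ref{prop:ideal} defines the ideal policy $\tilde\pi=\pi^{\hat s}$ for the fitted score. We have
\[
P(\hat\pi\ne\pi^*)\le P(\hat\pi\ne\tilde\pi)+P(\tilde\pi\ne\pi^*),
\]
and we bound the two terms in turn.

\subsection{Bound on calibration error}

Fix the training records, and for the moment also condition on $\bm Z$ and the counts $n_z$. Let $\lambda$ be a bonus vector for $\tilde\pi$, and let $I=Z^{\tilde\pi}$ and $J=Z^{\hat\pi}$. Both policies hire the best applicant of their chosen group, so they differ only if $I\ne J$. Almost surely, no two merged records have the same value of $\hat s(X)+\lambda_Z$. Thus $\lambda$ is tie-free given $\cS$, and Lemma \ref{lem:stab} together with \eqref{eq:balance} gives
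\begin{equation}\label{eq:tau}
P(\hat\pi\ne\tilde\pi\mid\cS)\le\Psi(\tau),\qquad\tau=\frac12\sum_z\left|P(I=z\mid\cS)-w_z\right| .
\end{equation}
If only one group is present then $\tau=0$, so suppose there are at least two.

Let $F_z$ be the cdf of $R_z$ given $\bm Z$. The random cdfs $\hat F_z$ are independent across groups. Each $\hat F_z(t)$ is a U-statistic of order $K_z$ in $N_z$ independent observations, with an indicator kernel of mean $F_z(t)$. The variance of such a statistic is at most $\alpha_z=K_z/N_z$ times the variance of its kernel \citep[Thm.~5.2]{Ho48}. Its mean absolute deviation is also at most that of its kernel, by the triangle inequality. Hence
\[
\E|\hat F_z(t)-F_z(t)|\le h_z(F_z(t)),\qquad h_z(x)=\min\left\{2x(1-x),\sqrt{\alpha_zx(1-x)}\right\}.
\]
The function $h_z$ is concave and symmetric about $1/2$.

With bonuses $\lambda$, the winning group has law $w$ under the cdfs $(F_z)$, and law $P(I=\cdot\mid\cS)$ under $(\hat F_z)$. Replace $F_z$ by $\hat F_z$ one group at a time. At the step for group $z$, let $M=\max_{y\ne z}(R_y+\lambda_y)-\lambda_z$. Given the other groups' scores, the best rival wins with probability $F_z(M)$ before the step and $\hat F_z(M)$ after it, and otherwise $z$ wins. The step therefore moves the law of the winner, in total variation, by at most the integral of $|\hat F_z-F_z|$ against the current law of $M$.

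This current law is independent of $\hat F_z$. Its cdf is a product of independent unbiased factors, so its expectation is the true law of $M$. Under the true law, $\E F_z(M)=1-w_z$ because $\tilde\pi$ is fair. Jensen's inequality now yields
\[
\E[\tau\mid\bm Z,(n_z)]\le\sum_z\E h_z(F_z(M))\le\sum_zh_z(w_z).
\]

It remains to average over the counts, with absent groups contributing zero. Put $v_z=\rho_z(1-\rho_z)$. Concavity gives $\E[2w_z(1-w_z)]\le2v_z$. If $K_z\ge1$, then $\alpha_z\le Kw_z/(n_z+1)$. The binomial variable $n_z$ is independent of $w_z$ and satisfies
\[
\E\frac1{n_z+1}\le\frac1{(m+1)\rho_z}\le\frac2{n\rho_z}.
\]
Since $x\sqrt{1-x}$ is concave, it follows that
\[
\E h_z(w_z)\le\sqrt K\;\E\left[w_z\sqrt{1-w_z}\right]\E\frac1{\sqrt{n_z+1}}\le\sqrt{2Kv_z/n}.
\]
Thus $\E\tau\le2\sum_{z=0}^G\chi(v_z)$, where $\chi(x)=\min\{x,\sqrt{Kx/n}\}$ is increasing and subadditive. Using $v_z\le\rho_z$ for $z\ge1$ and $v_0\le\rho_1+\dots+\rho_G$, we get $\E\tau\le4\Delta$. As $\Psi$ is concave and increasing, \eqref{eq:tau} gives
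\begin{equation}\label{eq:calib}
P(\hat\pi\ne\tilde\pi)\le\Psi(4\Delta)=\min\{4G\Delta,16\sqrt\Delta\}.
\end{equation}

\subsection{Bound on regression error}

Let $E$ be the event that $\sum_iX_iX_i^\top\succeq\frac n4\Sigma$, the sum being over training records. We use the matrix Chernoff inequality \citep{Tr12} in the following form. If $N$ independent positive semidefinite $p\times p$ matrices have mean $I_p$ and norm at most $d$, then their sum has an eigenvalue below $N/2$ with probability at most $pe^{-N/(8d)}$. Applied to $\Sigma^{-1/2}X_iX_i^\top\Sigma^{-1/2}$, it gives $P(E^c)\le pe^{-n/(16d)}$.

Condition on $\bm Z$ and on training features for which $E$ holds. Since $\hat\beta-\beta=(\sum_iX_iX_i^\top)^{-1}\sum_iX_i\varepsilon_i$, Assumption \ref{a1}(ii) implies
\begin{equation}\label{eq:mgf}
\E\exp\left(u^\top(\hat\beta-\beta)\right)\le\exp\left(2\sigma^2u^\top\Sigma^{-1}u/n\right),\qquad u\in\mathbb{R}^p .
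\end{equation}
Let $\lambda$ now be a bonus vector for $\pi^*$, and define
\[
\gamma_k=\beta^\top(X^{\pi^*}-X^k)+\lambda_{Z^{\pi^*}}-\lambda_{Z^k}\ge0,\qquad\xi_k=(\hat\beta-\beta)^\top(X^k-X^{\pi^*}).
\]
Then
\[
\xi_{\tilde\pi}-\gamma_{\tilde\pi}=\hat\beta^\top(X^{\tilde\pi}-X^{\pi^*})+\lambda_{Z^{\tilde\pi}}-\lambda_{Z^{\pi^*}} .
\]
Given the training records, both policies are fair, so the bonus terms cancel in expectation. The other term has nonnegative expectation because $\tilde\pi$ is optimal for the fitted score (it is zero if $\hat\beta=0$). The whole expression vanishes when $\tilde\pi=\pi^*$. Therefore, with $t=4\sigma\sqrt{d/n}$,
\[
P(\tilde\pi\ne\pi^*)\le\E\left[\left(1+\frac{\xi_{\tilde\pi}-\gamma_{\tilde\pi}}t\right)1_{\{\tilde\pi\ne\pi^*\}}\right]\le\sum_{k=1}^K\E\left[e^{(\xi_k-\gamma_k)/t}\,1_{\{k\ne\pi^*\}}\right].
\]
For $u=(X^k-X^{\pi^*})/t$ we have $u^\top\Sigma^{-1}u\le4d/t^2$, so \eqref{eq:mgf} gives $\E[e^{\xi_k/t}\mid\bm X]\le\sqrt e$. On $\{k\ne\pi^*\}$, the gap $\gamma_k$ equals
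\[
\max_{l\ne k}\{\beta^\top X^l+\lambda_{Z^l}\}-\lambda_{Z^k}-\beta^\top X^k,
\]
and this variable has density at most $L$ given the other applicants. Each summand is thus at most $\sqrt e\,L\int_0^\infty e^{-x/t}dx=\sqrt e\,Lt$. Removing the conditioning,
\[
P(\tilde\pi\ne\pi^*)\le4\sqrt e\,\Gamma+P(E^c)\le7\Gamma+pe^{-n/(16d)}.
\]
Together with \eqref{eq:calib}, this proves \eqref{eq:uncond}.

\subsection{Bound for a fixed pool}

Fix $\bm Z$. Here $\Phi$, $\Lambda$ and $F_z$ refer to the true score $s(x)=\beta^\top x$, while $\hat\Phi$ and $\hat\lambda$ refer to $\hat s$. For each ordered pair of groups $(y,z)$, choose $\lambda^{yz}\in\Lambda$ minimizing $\lambda_y-\lambda_z$. By Proposition \ref{prop:ideal}, for almost every pool the applicant $\pi^*$ wins strictly under all of these finitely many vectors. Fix such a pool, and let $y=Z^{\pi^*}$. Over $\lambda\in\Lambda$, the lead of $\pi^*$ over a member of group $z$ is smallest at $\lambda^{yz}$. Hence there is $\eta>0$ such that $\pi^*$ leads every other applicant by more than $4\eta$ under every $\lambda\in\Lambda$.

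By continuity and coercivity, there is $\delta\in(0,\eta)$ such that every $\lambda$ with $w^\top\lambda=0$ and $\Phi(\lambda)\le\min\Phi+2\delta$ lies within $\eta$ of $\Lambda$ in the maximum norm. Let $D$ and $B$ be the maxima of $|\hat s-s|$ and $|s|$ on $\{x:x^\top\Sigma^{-1}x\le d\}$. If $D\le\delta$ and $\|\hat\Phi-\Phi\|_\infty\le\delta$, then $\hat\lambda$ is within $\eta$ of $\Lambda$. In that case $\pi^*$ is the unique maximizer of $\hat s(X^k)+\hat\lambda_{Z^k}$, and so $\hat\pi=\pi^*$.

Let $D_z$ be the uniform distance between the cdf of $s(X)$ in group $z$ and its empirical version from the calibration records, with $D_z=1$ if $n_z=0$. When computed from true scores, the cdf \eqref{eq:Fhat} is uniformly within $2K^2/N_z+KD_z$ of $F_z$. Indeed, sampling with replacement changes it by at most $K^2/N_z$, and so does then omitting the pool records. The last term arises because $x\mapsto x^{K_z}$ is $K$-Lipschitz on $[0,1]$. Coupling each $R_z$ by quantiles gives
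\[
\|\hat\Phi-\Phi\|_\infty\le D+2B\sum_z\left(2K^2/N_z+KD_z\right).
\]

The right side does not depend on $\bm X$. By Hoeffding's inequality, $P(n_z<n\rho_z/4)$ decays exponentially in $n$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $P(D_z>x\mid n_z)\le2e^{-2n_zx^2}$ \citep{Ma90}. Also $\beta\ne0$ by Assumption \ref{a1}(iii), so \eqref{eq:mgf} and the bound on $P(E^c)$ show that $P(D>x)$ decays exponentially for each $x>0$. The right side therefore exceeds $\delta$ with probability at most $\min\{1,Ce^{-cn}\}$, for some $C\ge2$ and $c>0$. This is at most $2e^{-cn/\log_2C}$, which proves \eqref{eq:cond}.\qed

\section{Conclusion}

Statistical parity in hiring can be met exactly from a finite sample. The permutation policy is the most valuable way to do so for a given score, and with a fitted score it attains the minimax rate for a bounded number of groups and well-conditioned features. The fairness guarantee averages over the calibration records. It requires them to come from the same population as the applicants, but does not require the regression model to be correct.

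When $G$ grows, our bounds identify when learning is possible, but not the exact rate. The calibration term is only located between $\Delta$ and $\min\{G\Delta,\sqrt\Delta\}$, up to constants, and closing this gap remains open.

\section{Appendix: exact computation for two groups}

Suppose $G=1$ and $K_0,K_1>0$. Let $r_1\le\dots\le r_{N_0}$ be the merged scores of group $0$. The conditional cdf of $R_1-R_0$ given $\cS$ is
\[
\hat T(t)=\binom{N_0}{K_0}^{-1}\sum_{i=K_0}^{N_0}\binom{i-1}{K_0-1}\hat F_1(r_i+t).
\]
Let $\hat q=\min\{t:\hat T(t)\ge w_0\}$, which can be found by binary search over the differences between scores in the two groups. The policy hires from group $1$ if $R_1-R_0>\hat q$, and from group $0$ if $R_1-R_0<\hat q$. In case of equality, it hires from group $1$ with probability
\[
\frac{\hat T(\hat q)-w_0}{\hat T(\hat q)-\hat T(\hat q-)} .
\]

\section{Appendix: proofs}

\subsection{Proof of Theorem \ref{thm:fair}}

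By \eqref{eq:balance}, group $z$ is chosen with probability $K_z/K$ given $\bm Z$. Permuting the applicants within a group preserves the law of the data and changes neither the merged list nor $J$. All $K_z$ members thus have the same chance of being hired, which proves (i).

For (ii), fix $\bm Z$ and a group $z$, and put $u=1_{\{Z^\pi=z\}}-w_z$. Let $B_1,\dots,B_r$ be a Borel partition of the space of pairs $(x,z)$, and let $\nu_j$ count the merged records in $B_j$. For $t\in[1,2]^r$, let $dQ/dP$ be proportional to $\sum_jt_j1_{B_j}$. Then $\frac12\le dQ/dP\le2$, and the likelihood ratio of all the data is a positive constant times $\prod_jt_j^{\nu_j}$. This remains true if the data include the calibration outcomes, since their conditional law \eqref{eq:reg} is unchanged. Fairness under $Q$ therefore gives
\[
\E_P\Big[u\prod_jt_j^{\nu_j}\,\Big|\,\bm Z\Big]=0,\qquad t\in[1,2]^r.
\]
The left side is a polynomial in $t$, so all its coefficients vanish. Hence $\E_P[u1_A\mid\bm Z]=0$ for every event $A$ determined by $(\nu_1,\dots,\nu_r)$.

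As the partition varies, these events form an algebra that generates the $\sigma$-field of the unordered list. It follows that $P(Z^\pi=z\mid\cS)=w_z$ for every $z$. Since $\hat\lambda$ is $\cS$-measurable, the calculation in \eqref{eq:dual} gives
\[
\E[s(X^\pi)\mid\cS]=\E[s(X^\pi)+\hat\lambda_{Z^\pi}\mid\cS]-w^\top\hat\lambda\le\hat\Phi(\hat\lambda).
\]
Equality holds for $\hat\pi^s$, which satisfies \eqref{eq:balance} and maximizes $s(X^k)+\hat\lambda_{Z^k}$. Taking expectations proves (ii).\qed

\subsection{Proof of Theorem \ref{thm:lower}}

We apply Assouad's method \citep[Ch.~2]{Ts09} to two families of models, both with $\varepsilon\sim\mathcal N(0,\sigma^2)$.

\medskip
\noindent\textit{Step 1: A base density.} Let $\varphi(t)=2\sin^2(\pi t)$ on $[0,1]$ and zero elsewhere (in this step $\pi$ is the usual constant). Define
\[
f(t)=(1-1/K)\varphi(t+2)+\varphi(Kt).
\]
This density is at most $2$. It has mass $1/K$ on $[0,1/K]$ and the rest on $[-2,-1]$. Its square root is Lipschitz, with $\int((\sqrt f)')^2\le\pi^2(K+1)\le15K$. Consequently,
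\begin{equation}\label{eq:hell}
\int\left(\sqrt{f(t-\eta)}-\sqrt{f(t)}\right)^2dt\le15K\eta^2 .
\end{equation}
Put $\delta=1/(20K)$ and $f_-(t)=\inf_{|b|\le\delta}f(t-b)$. Since $\varphi\ge1$ on $[\frac14,\frac34]$, we have $f_-\ge1$ on $[6\delta,14\delta]$. The superlevel sets of $\varphi$ are intervals, and taking the infimum over shifts shortens each by at most $2\delta$. As $\varphi\le2$, this gives
\begin{equation}\label{eq:bulk}
\left(\int_{-2}^{-1}f_-\right)^{K-2}\ge\left[(1-1/K)(1-4\delta)\right]^{K-2}\ge\frac4{5e}\ge\frac14 .
\end{equation}

\medskip
\noindent\textit{Step 2: A bound common to both families.} The models are indexed by $\theta\in\prod_j\{0,\eta_j\}$. Write $X=(T,W)\in\mathbb{R}\times\mathbb{R}^{p-1}$. The law of $(W,Z)$ does not depend on $\theta$, and each applicant has a label $\ell=\ell(W,Z)$, with $r_j=P(\ell=j)$. We will arrange the following properties.
\begin{itemize}
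\item[a)] $T=V+b_\theta(W,Z)$, where $V\sim f$ is independent of $(W,Z)$ and $|b_\theta|\le\delta$.
\item[b)] The ideal policy is $\pi_\theta^*=\arg\max_k\{T^k+c_\theta(W^k,Z^k)\}$, where $|c_\theta|\le\delta$.
\item[c)] If $\theta,\theta'$ differ only in coordinate $j$, then the values of $c_{\theta'}-c_\theta$ at an applicant with label $j$ and at one with another label differ by at least $\eta_j/2$.
\item[d)] For such $\theta,\theta'$, the laws of $\bm H_n$ are within $1/2$ in total variation.
\end{itemize}
We claim that these imply, for every policy $\pi$,
\begin{equation}\label{eq:assouad}
\max_\theta P_\theta(\pi\ne\pi^*_\theta)\ge\frac K{640}\sum_jr_j(1-r_j)\eta_j .
\end{equation}

Take $\theta,\theta'$ as in (c), and abbreviate $c^k_\theta=c_\theta(W^k,Z^k)$. For an ordered pair $(k,l)$ of applicants, consider the pools in which:
\begin{itemize}
\item $k$ has label $j$, $l$ has another label, and $T^l\in[8\delta,12\delta]$;
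\item $T^k$ lies strictly between $T^l+c^l_\theta-c^k_\theta$ and $T^l+c^l_{\theta'}-c^k_{\theta'}$;
\item all other applicants have $T\in[-2,-1]$.
\end{itemize}
On these pools, one of $\pi_\theta^*,\pi^*_{\theta'}$ hires $k$ and the other hires $l$. The interval for $T^k$ lies in $[6\delta,14\delta]$ and has length at least $\eta_j/2$. Different ordered pairs give disjoint sets of pools.

By (a), both laws of the pool dominate the $K$-fold product of $f_-(t)\,dt\otimes\mathrm{Law}(W,Z)$. By \eqref{eq:bulk}, this product measure gives the union of our sets a mass of at least
\[
K(K-1)\,r_j(1-r_j)\cdot4\delta\cdot\frac{\eta_j}2\cdot\frac14\ge\frac K{80}\,r_j(1-r_j)\eta_j .
\]
Let $A_j(\theta)$ be the event that exactly one of $\pi,\pi^*_\theta$ hires an applicant with label $j$. On the union, either $A_j(\theta)$ or $A_j(\theta')$ occurs, whatever $\pi$ does. By (d), the two laws of the history share mass at least $1/2$. The history is independent of the pool, so
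\[
P_\theta(A_j(\theta))+P_{\theta'}(A_j(\theta'))\ge\frac K{160}\,r_j(1-r_j)\eta_j .
\]
Since $1_{\{\pi\ne\pi_\theta^*\}}\ge\frac12\sum_j1_{A_j(\theta)}$, averaging over $\theta$ proves \eqref{eq:assouad}.

\medskip
\noindent\textit{Step 3: Unknown bonuses.} Let $W$ be uniform on $[-1,1]^{p-1}$ and independent of $Z$. Take $\beta=(2/L)(1,0,\dots,0)$, $\ell=Z$, $b_\theta=\theta_Z$, $c_\theta=-\theta_Z$ and
\[
\eta_z=\delta\min\left\{1,\sqrt{K/(n\rho_z)}\right\},\qquad z=0,\dots,G.
\]
The rule $\arg\max_kV^k$ is a fair bonus rule for every $\bm Z$, so it is ideal by Proposition \ref{prop:ideal}. Thus (a)--(c) hold.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and total variation is at most $H$. By \eqref{eq:hell}, histories under parameters differing in coordinate $z$ satisfy $H^2\le15nK\rho_z\eta_z^2\le15/400$, which gives (d). Since $1-\rho_z\ge\frac12$ for $z\ge1$, the right side of \eqref{eq:assouad} is at least $\Delta/25600$.

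\medskip
\noindent\textit{Step 4: Unknown coefficients.} Let $\bm e_1,\dots,\bm e_{p-1}$ be the unit vectors of $\mathbb{R}^{p-1}$, and put $\bm e_p=0$. Let $W=\omega\bm e_\ell+\zeta$, where $\ell$ is uniform on $\{1,\dots,p\}$, $\omega$ is a uniform random sign, and $\zeta$ is uniform on $[-\frac1{4p},\frac1{4p}]^{p-1}$. These variables and $Z$ are independent, and $W$ determines $\ell$. For $\theta\in\{0,\eta\}^{p-1}$, take $b_\theta=0$, $c_\theta=\theta^\top W$ and $\beta=(2/L)(1,\theta)$, where
\[
\eta=\min\left\{\frac1{25K},\,L\sigma\sqrt{\frac p{8n}}\right\}.
\]
Now $X$ is independent of $Z$, so the ideal policy uses no bonuses. Also $|c_\theta|\le\eta\|W\|_1\le5\eta/4\le\delta$. The values of $W_j$ at label $j$ and at any other label differ by at least $1/2$. Thus (a)--(c) hold.

Because $\E W_j^2\le2/p$, the Kullback--Leibler divergence between neighboring histories is
\[
\frac{n(2\eta/L)^2\,\E W_j^2}{2\sigma^2}\le\frac{4n\eta^2}{L^2\sigma^2p}\le\frac12,
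\]
and Pinsker's inequality gives (d). Since $\sum_{j<p}r_j(1-r_j)=(1-1/p)^2\ge\frac14$, the right side of \eqref{eq:assouad} is at least $\min\{1,KL\sigma\sqrt{p/n}\}/64000$.

\medskip
\noindent\textit{Step 5: Membership in $\mathcal P$.} In both families, $X$ has a density in each group. The score $\beta^\top X$ equals $2V/L$ plus a term independent of $V$, so its density is at most $L$. The vector $W$ has mean zero and is independent of $T$, so $\Sigma$ is block diagonal. We have $|T|\le2$ and $\E T^2\ge\frac12(1-\delta)^2\ge\frac49$, so $T$ contributes at most $9$ to $X^\top\Sigma^{-1}X$. In Step 3, $W$ contributes at most $3(p-1)$. In Step 4 it contributes at most $25p/16$, because $\E WW^\top\succeq I_{p-1}/p$. In either case, $X^\top\Sigma^{-1}X\le9+3p\le d$.

Both families therefore belong to $\mathcal P$. The theorem follows from Steps 3 and 4, since $\max\{x/25600,\,y/64000\}\ge10^{-5}(x+y)$ for $x,y\ge0$.\qed

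\end{document}
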